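# Learning Observable Stochastic Games with Information Sharing: Polynomial Samples and a Tight Time Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in $\gamma$-observable partially observable stochastic games whose agents share information. Liu and Zhang showed that an $\epsilon$-equilibrium can be learned with time and sample complexities both bounded by $(AO)^{C\gamma^{-4}\log(SHO/\gamma\epsilon)}$. Under the same assumptions and with the same feedback, we give an algorithm that uses *polynomially* many episodes and runs in time $(AO)^{C\gamma^{-1}\log(SHO/\gamma\epsilon)}$. To our knowledge, both improvements are new even for one agent. The sample bound answers a question of Golowich, Moitra and Rohatgi, and the exponent of the running time matches their lower bound under the Exponential Time Hypothesis. The proof shows that the Bayes filter becomes nearly low-rank long before it must forget its prior. It then uses this structure to solve a convex game whose solution is either an accurate model or a policy that improves exploration.

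## 1 Introduction

Agents that act together often see different, noisy parts of their environment. Partially observable stochastic games (POSGs) model this situation. They are intractable in general, even in the single-agent case of POMDPs.

Liu and Zhang [1] showed that two conditions together give quasi-polynomial algorithms: the joint observation is informative about the state ($\gamma$-observability), and the agents share information. Let $S$, $A$, $O$ be the numbers of states, joint actions and joint observations, let $H$ be the horizon, and put
$$\iota=\log\frac{SHO}{\gamma\epsilon}.$$
Their main theorem learns an $\epsilon$-equilibrium, for five standard sharing structures, with time and samples $(AO)^{C\gamma^{-4}\iota}$.

Both costs come from keeping a window of recent history and estimating a separate distribution for every window. Neither cost is explained by known lower bounds. Polynomially many samples suffice if computation is unlimited [6, 7], and the computational lower bound has only $\gamma^{-1}$ in its exponent [2]. This leads to the question:

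> *Can a single algorithm use polynomially many samples and also meet the computational lower bound?*

**Contributions.** We show that it can. First, we prove that after about $\gamma^{-1}\iota$ steps the filter is close to a linear map of rank about $1/\gamma$ (Theorem 1). Second, we use this to compress the common information, which gives a planner with a tight exponent (Theorems 2 and 3). Third, we learn such a compression from the statistics of three consecutive observations, with polynomially many episodes (Theorem 4). Together these give the main result, Theorem 5. Fourth, we extend the guarantees to team-optimal policies when at most one agent has private information (Corollary 6).

| Work | Setting | Episodes | Time |
|---|---|---|---|
| [6, 7] | POMDP, POSG | polynomial | uses an intractable oracle |
| [3] | POMDP | same bound as time | $(AO)^{C\min\{\gamma^{-4}\iota,\ \gamma^{-2}\iota^2\}}$ |
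| [1] | POSG with sharing | same bound as time | $(AO)^{C\gamma^{-4}\iota}$ |
| [5] | as in [1], with states visible in training | polynomial | quasi-polynomial |
| **Theorem 5** | as in [1] | **polynomial** | $(AO)^{C\gamma^{-1}\iota}$ |

### 1.1 Related Work

**Information sharing.** Backward induction over common information in games is due to Nayyar et al. [9]. Liu and Zhang [1] made it quasi-polynomial by compressing that information, and Theorem 2 adapts their argument to our compression. Jordan and Kamgarpour [8] avoid communication in potential games with decoupled dynamics. Their assumptions differ from ours, and their sample bound is quasi-polynomial.

**Planning under observability.** The assumption comes from Even-Dar, Kakade and Mansour [10]. Golowich, Moitra and Rohatgi [2] proved that it makes the filter forget its prior. They also showed that forgetting can take order $\gamma^{-2}$ steps.

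The closest planning result is that of Dobson, Jog and Shiu [4]. They represent a belief by a recent suffix and a short vector of quantized weights, and our compression has the same form. Their assumption, decodability, is weaker than observability. For $\gamma$-observable POMDPs their running time is $(SAOH/\epsilon)^{C\gamma^{-2}\log(H/\epsilon)}$. That exponent, unlike ours, has no $\log S$, but it is quadratic in $1/\gamma$. Their result assumes a known model.

**Learning under observability.** Golowich, Moitra and Rohatgi [3, Section 3] asked whether polynomially many samples are compatible with quasi-polynomial time. Cai et al. [5] achieved this when the hidden state is revealed during training. Our learner never sees the state.

**Techniques from earlier work.**

- Our determinant potential is a higher-dimensional relative of the square-root potential in [2]. Volume growth is a classical tool for Lyapunov exponents, including those of filters [14].
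- The three-observation moments come from [11, 6].
- Convex programs were used to stop errors from compounding by Liu and Moitra [12] and by Golowich, Liu and Shetty [13]. Their learners can query chosen histories, which ours cannot.
- The alternative between an accurate model and progress in exploration goes back to [15] and also drives [3].
- We use point-based backups [16], the sequence form [17], and barycentric spanners [18].

**Notation.** For a vector, $\|v\|$ is the $\ell_1$ norm. For a matrix, $\|X\|$ is the induced norm, that is, the largest $\ell_1$ norm of a column. We write $\|X\|_F$ for the Frobenius norm and $\sigma_k(X)$ for the $k$-th largest singular value, taken to be zero beyond the rank. The letter $C$ and the symbol $\lesssim$ stand for universal constants. Accuracy and confidence parameters lie in $(0,1/2]$.

## 2 Preliminaries

### 2.1 POSGs and information sharing

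**Model.** A POSG $\mathcal G$ has $n$ agents, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$ and joint observations $\mathcal O=\prod_i\mathcal O_i$. An episode starts at $s_1\sim\mu_1$. At step $h\le H$, an observation $o_h\sim\mathbb O_h(\cdot\mid s_h)$ is drawn and the agents choose $a_h$. Agent $i$ earns $r_{i,h}(s_h,a_h)\in[0,1]$, and the next state is $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$.

We treat $\mathbb O_h$ and $\mathbb T_h(a)$ as column-stochastic matrices. To exclude degenerate cases, we assume $A,O\ge2$ and $n\le A$. The game is *cooperative* if all agents have the same reward, and *zero-sum* if $n=2$ and $r_{1,h}+r_{2,h}=1$.

**Assumption 1 (Observability).** For some $\gamma\in(0,1]$, all $h$ and all distributions $b,b'$ on $\mathcal S$,
$$\|\mathbb O_hb-\mathbb O_hb'\|\ge\gamma\|b-b'\|.$$

At step $h$, agent $i$ acts on common information $c_h$ and private information $p_{i,h}$. We write $p_h=(p_{i,h})_i$.

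**Assumption 2 (Sharing with bounded delays).** There are a set $I$ of agents, called controllers, an integer $d\ge1$, and delays $d_i\in\{0,\dots,d\}$ with $d_i\le1$ for $i\in I$. Transitions depend on the joint action only through the controllers' actions, and
$$c_h=\big((o_{i,1:h-d_i})_{i\le n},\ (a_{i,1:h-1})_{i\in I}\big),\qquad p_{i,h}=o_{i,h-d_i+1:h}.$$

**Learning protocol.** Training is centralized, as in [1]. The learner knows the sizes, $\gamma$ and the sharing structure. In each episode it chooses joint actions from the joint history, and it sees the joint observations and the rewards.

### 2.2 Policies and solution concepts

A policy for agent $i$ maps $(c_h,p_{i,h})$ and a fresh random seed to an action. Seeds may be shared among agents, and in a *product* policy they are independent. An agent's value is its expected total reward.

A joint policy is an *$\epsilon$-coarse correlated equilibrium* (CCE) if no agent gains more than $\epsilon$ by switching to another policy. If it is also a product policy, it is an *$\epsilon$-Nash equilibrium* (NE). It is an *$\epsilon$-correlated equilibrium* (CE) if no agent gains more than $\epsilon$ by replacing each recommended action with a function of that action and $(h,c_h,p_{i,h})$. Every $\epsilon$-CE is an $\epsilon$-CCE.

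By an **$\epsilon$-equilibrium** we mean an $\epsilon$-NE when $\mathcal G$ is zero-sum or cooperative, and an $\epsilon$-CE otherwise.

## 3 Information Sharing in Applications

Assumption 2 contains all five structures covered by the main theorem of [1].

| Structure in [1, Section 3] | Controllers | Delays |
|---|---|---|
| One-step delayed sharing | all | all $1$ |
| One controller, asymmetric delay | agent 1 | $(0,d)$ |
| Symmetric information | all | all $0$ |
| One-directional one-step delay | both | $(0,1)$ |
| Uncontrolled state process | none | all $d$ |

A POMDP is the case of one agent with delay $0$.

## 4 Hardness and Structure of the Exact Model

### 4.1 The computational barrier

Under the Exponential Time Hypothesis (ETH), no algorithm finds $\epsilon$-optimal policies for $\gamma$-observable POMDPs in time $(SAHO)^{o(\log(SAHO/\epsilon)/\gamma)}$ [2, Theorems 1.4 and 6.4]. Since forgetting can take order $\gamma^{-2}$ steps, we need a different property of the filter to meet this bound.

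### 4.2 The filter loses rank quickly

A *system* is a model $(H,\mathcal S,\mathcal A,\mathcal O,\mathbb T,\mathbb O,\mu_1)$ without rewards. We consider systems such that, for an integer $\kappa\ge2$,
$$\|v\|\le\kappa\|\mathbb O_hv\|\qquad\text{for all }h\text{ and all }v\in\mathbb R^S.\tag{1}$$
Assumption 1 gives (1) with $\kappa=\lceil3/\gamma\rceil$. Indeed, write $v=v_0+\lambda\mu_1$, where $v_0$ sums to zero. Then $|\lambda|\le\|\mathbb O_hv\|$ and $\gamma\|v_0\|\le\|\mathbb O_hv_0\|\le2\|\mathbb O_hv\|$.

For $t\le h\le H$, let $W_{t,h}$ be the set of *words* $w=(o_t,a_t,\dots,o_{h-1},a_{h-1})$. Define
$$D_{h,o}=\operatorname{diag}(\mathbb O_h(o\mid\cdot)),\qquad K_h(o,a)=\mathbb T_h(a)D_{h,o},$$
$$K_w=K_{h-1}(o_{h-1},a_{h-1})\cdots K_t(o_t,a_t).$$
Thus $K_w$ is the unnormalized Bayes filter along $w$.

A *centralized policy* from step $t$ chooses actions at random given everything seen since step $t$. Let $\pi(w)$ be the probability that it plays the actions of $w$ when shown the observations of $w$. The possible arrays $(\pi(w))$ form the polytope
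$$\pi\ge0,\qquad \pi(\emptyset)=1,\qquad \sum_a\pi(woa)=\pi(w).$$
If $s_t\sim b$, then $\pi(w)(K_wb)(s)$ is the probability of seeing $w$ and having $s_h=s$.

For $f\ge0$ on $W_{t,h}$, put
$$\sum\nolimits^\star_wf(w)=\max_\pi\sum_w\pi(w)f(w).$$
This operation is monotone and subadditive. It satisfies
$$\sum_w\pi(\tau w)f(w)\le\pi(\tau)\sum\nolimits^\star_wf(w),\qquad\sum\nolimits^\star_w\|K_wv\|\le\|v\|,\qquad\sum\nolimits^\star_w\|K_w\|\le S.\tag{2}$$
The first inequality follows by conditioning $\pi$ on the prefix $\tau$. The other two follow from $\sum_w\pi(w)\|K_we_s\|=1$.

**Theorem 1 (Loss of rank).** *In a system satisfying (1), for all integers $2\le k\le\kappa$ and $t\le h$,*
$$\sum\nolimits^\star_{w\in W_{t,h}}\sigma_k(K_w)\le2S\exp\Big(-\frac{k(h-t)}{72\kappa^2}\Big).$$

For $k=2$ the rate is of order $\gamma^2$, the time scale of forgetting. For $k=\kappa$ it is of order $\gamma$. We use the latter case, together with the following consequence of the singular value decomposition:
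$$K_w\text{ is within }\sqrt S\,\sigma_\kappa(K_w)\text{, in }\|\cdot\|\text{, of a matrix of rank less than }\kappa.\tag{3}$$

## 5 Planning and Learning with Compressed Common Information

### 5.1 Planning with a tight exponent

**Definition (Predictor).** A *predictor* of size $M$ is a deterministic automaton with at most $M$ states per step. After reading $\tau\in W_{1,h}$, it outputs a distribution $\widehat{\mathbb P}(\cdot\mid\tau)$ on $\mathcal O$ that depends only on its current state. It is *$\varepsilon$-accurate* if, for every $h$,
$$\sum\nolimits^\star_{\tau\in W_{1,h}}\Big\|\mathbb O_hK_\tau\mu_1-\|K_\tau\mu_1\|\,\widehat{\mathbb P}(\cdot\mid\tau)\Big\|\le\varepsilon .$$
In words, under every centralized policy, it predicts the law of the next observation with expected $\ell_1$ error at most $\varepsilon$.

To predict rewards as well, we turn them into observations. Define a system $\mathcal G^+$ of horizon $H+1$ as follows.

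- Add two absorbing states, $\mathsf{yes}$ and $\mathsf{no}$, which emit their own names. On the old states put $\mathbb O_{H+1}=\mathbb O_H$.
- The actions are pairs $(a,i)$ with $a\in\mathcal A$ and $0\le i\le n$.
- Action $(a,0)$ acts as $a$ before step $H$. At step $H$ it sends old states to $\mathsf{no}$.
- For $i\ge1$, action $(a,i)$ sends an old state $s$ to $\mathsf{yes}$ with probability $r_{i,h}(s,a)$, and otherwise to $\mathsf{no}$.

The emission matrices of $\mathcal G^+$ are block diagonal, so (1) holds with the same $\kappa$. One episode of $\mathcal G$ simulates one episode of $\mathcal G^+$, by flipping a coin whose bias is the observed reward.

**Theorem 2.** *Under Assumption 2, given an $\epsilon/(8H^2)$-accurate predictor of size $M$ for $\mathcal G^+$, one can compute an $\epsilon$-equilibrium of $\mathcal G$ in time $\operatorname{poly}(M,(AO)^d,H,1/\epsilon)$.*

**Theorem 3.** *Under Assumptions 1 and 2, given the model, a deterministic algorithm computes an $\epsilon$-equilibrium in time $(AO)^{C(\gamma^{-1}\log(SH/\epsilon)+d)}$, up to a polynomial in the input length.*

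For constant $d$, the exponent matches Section 4.1 up to a constant factor.

### 5.2 Learning with polynomially many samples

**Theorem 4.** *There is an algorithm that, for any system satisfying (1), returns an $\varepsilon$-accurate predictor with probability at least $1-\delta$. Up to logarithmic factors, it uses*
$$A^2S^{11}O^{10}H^{12}\kappa^{10}\varepsilon^{-2}\log(1/\delta)$$
*episodes. The predictor has size at most $M=(AO)^{C\kappa\log(SHO\kappa/\varepsilon)}$, and the running time is at most $M\log(1/\delta)$.*

The algorithm keeps a list of exploration policies and repeats the following round.

1. Estimate the law of every three consecutive observations under the list.
2. Extend these estimates to blocks of about $\kappa\log(SHO\kappa/\varepsilon)$ steps, by solving a convex game.
3. Replace the block estimates by low-rank matrices, and solve the same kind of game across blocks.
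4. If a game has a large value, add the maximizing player's policy to the list and start a new round. Otherwise read off a predictor from the minimizing player's solution.

No estimated matrix is inverted, and the analysis propagates errors only through the true operators $K_w$. By (2), the errors then add up over time instead of multiplying.

Applying Theorem 4 to $\mathcal G^+$, and then Theorem 2, gives the main result.

**Theorem 5 (Main theorem).** *Under Assumptions 1 and 2, and in particular for all five structures of Section 3, there is an algorithm that learns an $\epsilon$-equilibrium with probability at least $1-\delta$. It uses*
$$\operatorname{poly}\Big(S,A,O,H,\frac1\gamma,\log\frac1\epsilon\Big)\cdot\frac{\log(1/\delta)}{\epsilon^2}$$
*episodes, independently of $d$, and runs in time*
$$(AO)^{C\left(\gamma^{-1}\log\frac{SHO}{\gamma\epsilon}+d\right)}\log\frac1\delta .$$

A learner can plan by simulating a known model. So for constant $d$ and $\gamma\ge1/(SAHO)$, this exponent is also tight in the sense of Section 4.1, under the randomized form of ETH.

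## 6 Finding Team-Optimal Policies in Dec-POMDPs

In a cooperative game, also called a Dec-POMDP, a joint policy is *$\epsilon$-team-optimal* if its value is within $\epsilon$ of the best value attainable under the given sharing structure.

**Corollary 6.** *If $\mathcal G$ is cooperative and at most one agent has a positive delay, then Theorems 3 and 5 also hold for $\epsilon$-team-optimal policies.*

This covers the second, third and fourth structures of Section 3. For the second, it does not need the additive rewards assumed in [1].

## 7 Technical Details

### 7.1 Proof of Theorem 1

**Step 1: One observation shrinks volume.** Let $b$ be a distribution on $\mathcal S$ and let $f:\mathcal S\to\mathbb R^k$. Draw $s\sim b$ and $o\sim\mathbb O_h(\cdot\mid s)$. Put
$$G=\mathbb E[f(s)f(s)^\top],\qquad G_o=\mathbb E[f(s)f(s)^\top\mid o].$$
We claim that
$$\mathbb E\det(G_o)^{1/(2k)}\le\Big(1-\frac k{72\kappa^2}\Big)\det(G)^{1/(2k)}.\tag{4}$$
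We have $\mathbb EG_o=G$. If $G$ is singular, then so is $G_o$ almost surely, and (4) holds. Otherwise we replace $f$ by $G^{-1/2}f$ and assume $G=\mathrm I$.

For a $k\times k$ matrix $U$, apply (1) to the vector $v(s)=b(s)\langle U,f(s)f(s)^\top-\mathrm I\rangle$. This gives
$$\mathbb E|\langle U,ff^\top-\mathrm I\rangle|\le\kappa\,\mathbb E|\langle U,G_o-\mathrm I\rangle| .$$
Average over $U$ with independent standard Gaussian entries. Since $\mathbb E_U|\langle U,X\rangle|=\sqrt{2/\pi}\,\|X\|_F$, we obtain
$$\kappa\,\mathbb E\|G_o-\mathrm I\|_F\ \ge\ \mathbb E\|ff^\top-\mathrm I\|_F\ \ge\ \mathbb E\|f\|_2^2-1\ =\ k-1\ \ge\ k/2 .$$

Let $\Delta=\mathbb E\|G_o^{1/2}-\mathrm I\|_F^2$. With $X=G_o^{1/2}-\mathrm I$ we have $G_o-\mathrm I=2X+X^2$, so
$$k/(2\kappa)\le2\sqrt\Delta+\Delta.$$
If $\Delta\le1$, this gives $\Delta\ge k^2/(36\kappa^2)$. If $\Delta>1$, the same bound holds because $k\le\kappa$.

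Expanding the square shows that $\Delta=2k-2\,\mathbb E\operatorname{tr}G_o^{1/2}$. By the AM–GM inequality,
$$\mathbb E\det(G_o)^{1/(2k)}\le\frac1k\,\mathbb E\operatorname{tr}G_o^{1/2}=1-\frac\Delta{2k}.$$
This proves (4).

**Step 2: Iterating along a word.** Let $u\in\mathbb R^S$ be nonnegative. Let $V$ be an $S\times k$ matrix whose row $V_s$ vanishes whenever $u(s)=0$. Take $b=u/\|u\|$ and $f(s)=V_s^\top/u(s)$ on the support of $u$, and define
$$\Phi(u,V)=\|u\|\det(G)^{1/(2k)},\qquad\Phi(0,0)=0 .$$

Multiplying $(u,V)$ by $D_{h,o}$ conditions $b$ on $o$, leaves $f$ unchanged, and multiplies $\|u\|$ by the probability of $o$. Multiplying by $\mathbb T_h(a)$ preserves $\|u\|$ and replaces $f$ by its conditional expectation given the next state. The latter can only decrease $G$ in the semidefinite order. Hence (4) gives
$$\sum_o\max_a\Phi\big(K_h(o,a)u,K_h(o,a)V\big)\le\Big(1-\frac k{72\kappa^2}\Big)\Phi(u,V).$$
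Start from the all-ones vector $\mathbf 1$. By induction, for every policy $\pi$ and every $V$,
$$\sum_{w\in W_{t,h}}\pi(w)\,\Phi(K_w\mathbf 1,K_wV)\le e^{-k(h-t)/(72\kappa^2)}\,\Phi(\mathbf 1,V).\tag{5}$$

**Step 3: From volumes to singular values.** We may assume $k\le S$. Let $V$ have independent standard Gaussian entries. By AM–GM,
$$\Phi(\mathbf 1,V)=\sqrt S\det(V^\top V)^{1/(2k)}\le\sqrt{S\operatorname{tr}(V^\top V)/k},$$
so $\mathbb E\,\Phi(\mathbf 1,V)\le S$.

For any admissible pair $(u,V')$ we have $G\succeq V'^\top V'/\|u\|^2$, because $u(s)\le\|u\|$. Let the columns of $U_w$ be the top $k$ right singular vectors of $K_w$. Then
$$\Phi(K_w\mathbf 1,K_wV)\ge\det(V^\top K_w^\top K_wV)^{1/(2k)}\ge\sigma_k(K_w)\,|\det(U_w^\top V)|^{1/k}.$$
The matrix $U_w^\top V$ is a $k\times k$ standard Gaussian matrix. By Gram–Schmidt, its absolute determinant is a product of $k$ chi variables. Each stochastically dominates $|\xi|$, where $\xi\sim N(0,1)$. Jensen's inequality gives
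$$\mathbb E|\det(U_w^\top V)|^{1/k}\ge e^{\mathbb E\log|\xi|}=0.529\ldots>1/2.$$
Taking expectations in (5) proves the theorem. ∎

### 7.2 Proofs of Theorem 2 and Corollary 6

**Step 1: A surrogate game.** Put $\varepsilon=\epsilon/(8H^2)$. Let $\bar a$ be the joint action $a$ with the non-controllers' components replaced by fixed defaults, and let
$$\bar\tau_h=(o_1,(\bar a_1,0),\dots,o_{h-1},(\bar a_{h-1},0)).$$
The surrogate game has the same sharing structure as $\mathcal G$. It draws $o_h$ from $\widehat{\mathbb Q}(\cdot\mid\bar\tau_h)$, obtained from $\widehat{\mathbb P}(\cdot\mid\bar\tau_h)$ by moving the mass on $\mathsf{yes}$ and $\mathsf{no}$ to a fixed element of $\mathcal O$. This does not increase the prediction error. It pays agent $i$
$$\hat r_{i,h}=\widehat{\mathbb P}(\mathsf{yes}\mid\bar\tau_h,o_h,(a_h,i)).$$
In the cooperative case we use $\hat r_{1,h}$ for every agent. In the zero-sum case we use $1-\hat r_{1,h}$ for agent 2.

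A joint policy of $\mathcal G$ induces a centralized policy of $\mathcal G^+$, which simulates it and plays $(\bar a_t,0)$. By accuracy and the usual step-by-step comparison, the laws of $(o_{1:H},a_{1:H})$ in the two games differ by at most $H\varepsilon$ in $\ell_1$.

Now let the induced policy play $(a_h,i)$ at step $h$. Accuracy at step $h+1$ gives
$$\mathbb E\,\big|\mathbb E[r_{i,h}\mid o_{1:h},a_{1:h}]-\hat r_{i,h}\big|\le\varepsilon$$
in $\mathcal G$. So the values of every joint policy in the two games differ by at most $H^2\varepsilon+H\varepsilon\le\epsilon/4$. It suffices to find an $\epsilon/2$-equilibrium of the surrogate.

**Step 2: Compressing the common information.** Let $h_0=\max\{1,h-d+1\}$. The word $\bar\tau_{h_0}$ is determined by $c_h$. Let $\hat c_h$ consist of the predictor's state after $\bar\tau_{h_0}$ and the entries of $c_h$ dated $h_0$ or later. It takes at most $M(AO)^d$ values.

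Under any joint policy, the surrogate probability of $(c_h,p_h)$ is
$$\prod_{t\le h}\widehat{\mathbb Q}(o_t\mid\bar\tau_t)\ \prod_{t<h}\Pr\big((a_{i,t})_{i\in I}\mid c_t,(p_{i,t})_{i\in I}\big).$$
Controllers have delay at most one, so the second product is a function of $c_h$. The factors with $t<h_0$ in the first product are also functions of $c_h$. Hence the law of $p_h$ given $c_h$ is proportional to $\prod_{t=h_0}^h\widehat{\mathbb Q}(o_t\mid\bar\tau_t)$.

This law does not depend on the policy, and it can be computed from $\hat c_h$. If its normalizer vanishes, then $c_h$ never occurs and we choose any law. Moreover, $(\hat c_h,p_h,a_h)$ determines the rewards and the law of $\hat c_{h+1}$.

**Step 3: Backward induction.** Put $\hat V_{i,H+1}=0$. For $h=H,\dots,1$ and each $\hat c_h$, consider the Bayesian game with types $p_{i,h}$, the prior from Step 2, and payoffs
$$\hat r_{i,h}+\mathbb E[\hat V_{i,h+1}(\hat c_{h+1})\mid\hat c_h,p_h,a_h].$$
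Compute an $\epsilon/(2H)$-equilibrium of this game, and let $\hat V_{i,h}(\hat c_h)$ be its payoffs.

As in [1], this takes time $\operatorname{poly}(A,O^d,H,1/\epsilon)$. Zero-sum games are solved by linear programming. In cooperative games, we apply best responses while they improve the payoff by more than $\epsilon/(2H)$. In general-sum games, we run a swap-regret minimizer [19] for each agent and type, and the shared seed selects an iterate.

Fix a deviation by agent $i$. By Step 2, its behavior at step $h$, given $c_h$, is a deviation in the stage game. By backward induction, its expected remaining reward given $c_h$ is at most
$$\hat V_{i,h}(\hat c_h)+(H-h+1)\frac{\epsilon}{2H}.$$
Taking $h=1$ proves Theorem 2.

For Corollary 6, we instead maximize the common stage payoff exactly. Enumerate the joint actions of the agents without private information, and optimize the remaining agent's action separately for each type. The same induction, applied to an arbitrary joint policy, shows that the result is optimal in the surrogate. Step 1 then applies as before. ∎

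### 7.3 Proof of Theorem 3

We need two elementary lemmas, which are also used for learning.

**Lemma 1 (Rounding).** *Let $X$ be a given matrix with $D$ columns, within distance $e$ of some unknown matrix of rank at most $k$. Let $g\ge1$ be an integer. In time polynomial in $D^k$, $(2g+1)^k$ and the size of $X$, one can compute a matrix $X^\flat$ and a set $Q$ of at most $(2g+1)^k$ vectors such that:*

1. *$\|X-X^\flat\|\le(k+1)e$, and $\|q\|\le k\|X\|$ for all $q\in Q$.*
2. *Every $y$ has an efficiently computable grid point $q\in Q$, unchanged by positive scaling of $y$, with*
$$\big\|X^\flat y-\|y\|q\big\|\le(k/g)\|X\|\|y\|.$$

*Proof.* Let $X'$ be the low-rank matrix. Among the bases of its column space formed by its columns, choose one of maximum volume, indexed by $B$. By Cramer's rule, $X'=X'_B\Theta$ for some $\Theta$ with entries in $[-1,1]$. Thus $\|X-X_B\Theta\|\le e+ke$.

The algorithm tries every set $B$ of at most $k$ columns and finds the best such $\Theta$ by linear programming. It returns the best product $X^\flat=X_B\Theta$. Let $Q$ consist of the vectors $X_B\theta$, where the entries of $\theta$ are multiples of $1/g$ in $[-1,1]$. Given $y\ne0$, obtain $\theta$ by rounding $\Theta y/\|y\|$ toward zero. For $y=0$, take $q=0$. ∎

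For $x\in\mathbb R^O$, let $[x]=x_+/\|x_+\|$, where $x_+$ is the positive part. If $x_+=0$, let $[x]$ be uniform.

**Lemma 2 (Normalization).** *For any vector $z\ge0$ and scalar $\alpha\ge0$, we have $\big\|z-\|z\|[x]\big\|\le2\|z-\alpha x\|$.*

*Proof.* We have $\|z-\alpha x_+\|\le\|z-\alpha x\|$. Also,
$$\big\|\alpha x_+-\|z\|[x]\big\|=\big|\|\alpha x_+\|-\|z\|\big|\le\|z-\alpha x_+\|.$$
Add the two bounds. ∎

**Step 1: Rounding the filter between blocks.** Consider a known system satisfying (1), and a target accuracy $\varepsilon$. Put
$$\rho=\frac\varepsilon{4H},\qquad k=\min\{\kappa-1,S\},\qquad g=\Big\lceil\frac{2S^2}\rho\Big\rceil,\qquad L=\Big\lceil72\kappa\log\frac{8S^3}\rho\Big\rceil,$$
and let $t_j=1+jL$. Apply Lemma 1 to $K_w$ for each $w\in W_{t_j,t_{j+1}}$, and write $q_w(v)$ for the grid point of $v$. By (2), (3) and Theorem 1,
$$\sum\nolimits^\star_w\big\|K_wv-\|v\|q_w(v)\big\|\le\big(4S^{5/2}e^{-L/(72\kappa)}+S^2/g\big)\|v\|\le\rho\|v\| .$$

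Define $\hat v_\emptyset=\mu_1$ and $\hat v_{\tau w}=\|\hat v_\tau\|\,q_w(\hat v_\tau)$. Let
$$E_j=\sum\nolimits^\star_{\tau\in W_{1,t_j}}\|K_\tau\mu_1-\hat v_\tau\|.$$
Then $E_0=0$, and (2) gives $E_{j+1}\le E_j+\rho(1+E_j)$. By induction, $E_j\le2j\rho\le\varepsilon/2$.

**Step 2: The predictor.** For $t_j\le h<t_{j+1}$, the automaton stores the last grid point $q$, initially $\mu_1$, and the word $w\in W_{t_j,h}$. It outputs $[\mathbb O_hK_wq]$. At the end of a block it replaces $q$ by $q_w(q)$.

The vector $\hat v_\tau$ is a nonnegative multiple of $q$. So Lemma 2 and (2) bound the prediction error by $2E_j\le\varepsilon$. The size and the construction time are at most $(AO)^{CL}$. Apply this construction to $\mathcal G^+$ and use Theorem 2. ∎

### 7.4 Proof of Theorem 4

For a positive integer $R$, put
$$\beta=2+5\kappa OSHR,\qquad\zeta=\frac\varepsilon{30\kappa\beta},\qquad\eta=\frac\zeta{48\kappa^2O\beta},$$
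$$g=\Big\lceil\frac{18\kappa SR}\zeta\Big\rceil,\qquad L=\Big\lceil72\kappa\log\frac{4\kappa RS^2}\zeta\Big\rceil .$$
Choose the least $R$ such that
$$R>1+SH\log_2\frac{R+1}\eta.\tag{6}$$
Then $R\lesssim SH\log(SHO\kappa/\varepsilon)$ and $L\lesssim\kappa\log(SHO\kappa/\varepsilon)$.

The algorithm keeps a list $\Psi$ of at most $R$ centralized policies, starting with one arbitrary policy. Steps 1–5 describe one round.

**Step 1: Estimating short moments.** Let
$$\psi_h=\sum_{\pi\in\Psi}\Pr\nolimits^\pi(s_h=\cdot).$$
Put $\Lambda_1=\mu_1$. For $h\ge2$, let $\Lambda_h$ be the matrix with columns $K_{h-1}(o,a)\psi_{h-1}$, indexed by $(o,a)$. These matrices are unknown, and $\|\Lambda_h\|\le R$. Define
$$N_h=\mathbb O_h\Lambda_h,\qquad Y_w=\mathbb O_hK_w\Lambda_t\quad\text{for }w\in W_{t,h}.$$

Suppose we follow a uniformly random member of $\Psi$ and then play fixed actions at steps $h-1$ and $h$. Each entry of $N_h$, and of $Y_w$ for $w\in W_{h,h+1}$, is $|\Psi|$ times the probability of two or three specified consecutive observations in such an experiment. For $h=1$, the entries are probabilities of the first one or two observations.

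We estimate all these entries to within $\eta/O^2$, using fresh episodes. The estimates then satisfy
$$\|\hat N_h-N_h\|\le\eta,\qquad\sum\nolimits^\star_{w\in W_{h,h+1}}\|\hat Y_w-Y_w\|\le\eta.\tag{7}$$
We assume (7) until Step 6.

**Step 2: A game that certifies or explores.** A *chain of accuracy $\alpha\ge\eta$* consists of steps $t_0<\dots<t_J$, a column index $i$ of $\Lambda_{t_0}$ called the root, and known matrices $X_w$ such that
$$\sum\nolimits^\star_{w\in W_{t_j,t_{j+1}}}\|X_w-Y_w\|\le\alpha\qquad\text{for }0\le j<J.$$
Its *nodes* are the words $\tau\in W_{t_0,t_j}$ for $0\le j\le J$. We omit the subscripts of $\Lambda,N,\hat N,\mathbb O$ when they refer to the step at which the node ends. Put $v=\Lambda_{t_0}e_i$.

The minimizing player chooses an *assignment* $y$, which gives a vector $y_\tau$ at each node. The intended meaning is $\Lambda y_\tau\approx K_\tau v$. The maximizing player chooses a policy $\pi$ from step $t_0$. Put $x_\emptyset=\hat Ne_i$ and $x_{\tau w}=X_wy_\tau$. The loss is
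$$F(y,\pi)=\sum_{\text{nodes }\tau}\pi(\tau)\ell(\tau),\qquad\ell(\tau)=\|x_\tau-\hat Ny_\tau\|+\alpha\|y_\tau\| .$$
It involves only known quantities.

**Lemma 3 (A small loss certifies accuracy).** *Suppose $F(y,\pi)\le f$ for all $\pi$. Fix $j$ and $h\ge t_j$. Let matrices $Z_w$, for $w\in W_{t_j,h}$, satisfy $\sum^\star_w\|Z_w-Y_w\|\le\alpha$. Then*
$$\sum\nolimits^\star_{\tau w\in W_{t_0,h}}\|\mathbb O_hK_{\tau w}v-Z_wy_\tau\|\le3\kappa(\alpha+f).$$

*Proof.* By (7), $\|x_\tau-Ny_\tau\|\le\ell(\tau)$ at every node. So (1) gives, at the root and for consecutive nodes $\tau$ and $\tau w$,
$$\|v-\Lambda y_\emptyset\|\le\kappa(\alpha+\ell(\emptyset)),$$
$$\|K_w\Lambda y_\tau-\Lambda y_{\tau w}\|\le\kappa\big(\|Y_w-X_w\|\|y_\tau\|+\ell(\tau w)\big).$$
Fix $\pi$. Let $E_j$ and $\ell_j$ be the $\pi$-weighted sums of $\|K_\tau v-\Lambda y_\tau\|$ and $\ell(\tau)$ over $W_{t_0,t_j}$. Using (2) and $\alpha\|y_\tau\|\le\ell(\tau)$, we get
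$$E_0\le\kappa(\alpha+\ell_0),\qquad E_{j+1}\le E_j+\kappa(\ell_j+\ell_{j+1}).$$
Hence $E_j\le\kappa(\alpha+2f)$.

Finally, for $w\in W_{t_j,h}$,
$$\mathbb O_hK_{\tau w}v-Z_wy_\tau=\mathbb O_hK_w(K_\tau v-\Lambda y_\tau)+(Y_w-Z_w)y_\tau .$$
By (2), the $\pi$-weighted sum of the norms is at most $E_j+\ell_j\le3\kappa(\alpha+f)$. ∎

Call $\pi$ a *witness* if $F(y,\pi)>\beta\alpha$ for every $y$. We extend a witness to a full policy $\pi^+$. If $t_0=1$, it follows $\pi$. Otherwise the root is a pair $(o,a)$, and $\pi^+$ follows a random member of $\Psi$, plays $a$ at step $t_0-1$, and then follows $\pi$. After the chain ends it acts arbitrarily.

**Lemma 4 (A witness improves exploration).** *If $\pi$ is a witness, then adding $\pi^+$ to $\Psi$ at least doubles $\psi_h(s)+\eta$ for some $(h,s)$.*

*Proof.* We construct an assignment from the true model. Put $y_\emptyset=e_i$ and $z_\emptyset=0$. Any other node has the form $\tau=\tau'oa$, with $\tau'\in W_{t_0,h}$ and $h=t_j-1$. Dividing entrywise, define
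$$f_{\tau'}=\frac{K_{\tau'}v}{\psi_h+\alpha},\qquad z_\tau=K_h(o,a)f_{\tau'}.$$
By (1) and the Hahn–Banach theorem, there is $\varphi\in\mathbb R^O$ with
$$\mathbb O_h^\top\varphi=D_{h,o}f_{\tau'},\qquad\|\varphi\|_\infty\le\kappa\|D_{h,o}f_{\tau'}\|_\infty\le\kappa\|z_\tau\| .$$
Let $y_\tau$ equal $\varphi(o')$ at each index $(o',a)$, and zero elsewhere. Then
$$\Lambda y_\tau=\mathbb T_h(a)\operatorname{diag}(\mathbb O_h^\top\varphi)\psi_h=K_\tau v-\alpha z_\tau,\qquad\|y_\tau\|\le\kappa O\|z_\tau\| .$$

The identity $\Lambda y_\tau=K_\tau v-\alpha z_\tau$ also holds at the root. So for consecutive nodes,
$$Y_wy_\tau-Ny_{\tau w}=\alpha\,\mathbb O(z_{\tau w}-K_wz_\tau).$$
Therefore $\ell(\emptyset)=\alpha$ and
$$\ell(\tau w)\le\|X_w-Y_w\|\|y_\tau\|+\alpha\|z_{\tau w}\|+\alpha\|K_wz_\tau\|+2\alpha\|y_{\tau w}\| .$$
Summing with (2) gives $F(y,\pi)\le\alpha(2+5\kappa OU)$, where
$$U=\sum_{\text{nodes }\tau}\pi(\tau)\|z_\tau\|=\sum_{j=1}^J\sum_s\frac{\nu_{t_j-1}(s)}{\psi_{t_j-1}(s)+\alpha},\qquad\nu_h=\sum_{\tau'\in W_{t_0,h}}\pi(\tau')K_{\tau'}v .$$

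Since $\pi$ is a witness, $U>SHR$. So $\nu_h(s)>R(\psi_h(s)+\eta)$ for some $(h,s)$. Under $\pi^+$, the law of $s_{t_0}$ dominates $v/R$ entrywise. Hence
$$\Pr\nolimits^{\pi^+}(s_h=s)\ge\nu_h(s)/R>\psi_h(s)+\eta,$$
as required. ∎

Whenever the algorithm finds a witness, it adds $\pi^+$ to $\Psi$ and starts a new round.

**Step 3: Solving the game inside each block.** Fix a block with endpoints $t=1+jL\le H$ and $t'=\min\{t+L,H\}$. By [18], one can find in polynomial time a set $B$ of at most $O$ columns of $\hat N_t$ such that every column satisfies
$$\hat N_te_i=\sum_{l\in B}\theta_{li}\hat N_te_l,\qquad|\theta_{li}|\le2 .$$

For each $l\in B$, consider the chain $t,t+1,\dots,t'$ with root $l$, matrices $\hat Y_w$ and accuracy $\eta$. Its loss can be written as
$$F(y,\pi)=\max\sum_\tau\big(\langle\lambda_\tau,x_\tau-\hat Ny_\tau\rangle+\eta\langle\xi_\tau,y_\tau\rangle\big),$$
where the maximum is over $\|\lambda_\tau\|_\infty,\|\xi_\tau\|_\infty\le\pi(\tau)$. The triples $(\pi,\lambda,\xi)$ form a polytope with $(AO)^{CL}$ variables and constraints. By linear programming duality,
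$$\min_y\max_\pi F=\max_\pi\min_yF,$$
and optimal strategies can be found in time $(AO)^{CL}$. If the value exceeds $\beta\eta$, the optimal policy is a witness.

Otherwise, let $y^l$ be the optimal assignment. For $t\le h\le t'$, Lemma 3 with $Z_\emptyset=\hat N_h$ gives
$$\sum\nolimits^\star_{w\in W_{t,h}}\|Y_we_l-\hat N_hy^l_w\|\le3\kappa(1+\beta)\eta .$$
Let $\tilde Y_w$ be the matrix whose $i$-th column is $\sum_{l\in B}\theta_{li}\hat N_hy^l_w$.

The vector $u=e_i-\sum_l\theta_{li}e_l$ satisfies $\hat N_tu=0$ and $\|u\|\le3O$. So $\|\Lambda_tu\|\le3\kappa O\eta$ by (1) and (7). Consequently,
$$\|\tilde Y_w-Y_w\|\le3\kappa O\eta\|K_w\|+2\sum_{l\in B}\|Y_we_l-\hat N_hy_w^l\|.$$
Summing, for $t\le h\le t'$ we obtain
$$\sum\nolimits^\star_{w\in W_{t,h}}\|\tilde Y_w-Y_w\|\le3\kappa OS\eta+6\kappa O(1+\beta)\eta\le12\kappa O\beta\eta=\frac\zeta{4\kappa}.\tag{8}$$

**Step 4: Solving the game across blocks.** Suppose no block produced a witness. From now on, let $t_j=1+jL$ for $0\le j\le J=\lfloor(H-1)/L\rfloor$.

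For $w\in W_{t_j,t_{j+1}}$, (3) shows that $\tilde Y_w$ is within
$$\|\tilde Y_w-Y_w\|+R\sqrt S\,\sigma_\kappa(K_w)$$
of a matrix of rank less than $\kappa$. Apply Lemma 1 to $\tilde Y_w$ with $k=\kappa-1$. This gives a matrix $X_w$ and a grid $Q_w$. By (8) and Theorem 1,
$$\sum\nolimits^\star_w\|X_w-Y_w\|\le(\kappa+1)\frac\zeta{4\kappa}+2\kappa RS^{3/2}e^{-L/(72\kappa)}\le\zeta .$$
So these matrices form a chain of accuracy $\zeta$ with $v=\mu_1$. The rounding errors in Lemma 1 are governed by $\rho_w=(\kappa/g)\|\tilde Y_w\|$, which satisfies
$$\sum\nolimits^\star_w\rho_w\le\frac{\kappa(SR+1)}g\le\frac\zeta9,\qquad\frac{\|q\|}g\le\rho_w\quad\text{for }q\in Q_w.\tag{9}$$

This chain has exponentially many nodes, so we solve its game by backups at the grid points. Let $F_j(x;y,\pi)$ be the loss of the subgame that starts at step $t_j$ with $x$ in place of $x_\emptyset$:
$$F_j(x;y,\pi)=\|x-\hat Ny_\emptyset\|+\zeta\|y_\emptyset\|+\sum_w\pi(w)\,F_{j+1}\big(X_wy_\emptyset;\,y|_w,\,\pi|_w\big).$$
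Here $w$ ranges over $W_{t_j,t_{j+1}}$, and $y|_w$ and $\pi|_w$ are the continuations after $w$. For $j=J$, all sums over $w$ are omitted. The function $F_j$ is $1$-Lipschitz in $x$, positively homogeneous in $(x,y)$, and linear under mixtures of policies.

Let $Q_0=\{\hat N_1\}$ and $Q_{j+1}=\bigcup_{w\in W_{t_j,t_{j+1}}}Q_w$. Working backward from $j=J$, we construct sets
$$\mathcal L_j=\{0\}\cup\{\lambda_q:q\in Q_j\}\subset[-1,1]^O,$$
and a policy $\pi_\lambda$ from step $t_j$ for each $\lambda\in\mathcal L_j$. The policy for $\lambda=0$ is arbitrary. Put $V_j(x)=\max_{\lambda\in\mathcal L_j}\langle\lambda,x\rangle$. This function is nonnegative, positively homogeneous and $1$-Lipschitz.

For each $q\in Q_j$, solve the linear program
$$u_q=\min_{\hat y}\Big\{\|q-\hat N\hat y\|+\frac\zeta2\|\hat y\|+\sum\nolimits^\star_wV_{j+1}(X_w\hat y)\Big\},$$
and let $\hat y_q$ be a minimizer.

To form the dual, write each of the three terms as a maximum of affine functions of $\hat y$, and exchange the minimum and the maximum. The total coefficient of $\hat y$ must vanish. So a dual optimum consists of a vector $\lambda\in[-1,1]^O$ and weights $m(w,\lambda')\ge0$, for $\lambda'\in\mathcal L_{j+1}$. The sums $\pi(w)=\sum_{\lambda'}m(w,\lambda')$ form a policy on the block, and
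$$\langle\lambda,q\rangle=u_q,\qquad\Big\|\hat N^\top\lambda-\sum_{w,\lambda'}m(w,\lambda')X_w^\top\lambda'\Big\|_\infty\le\frac\zeta2 .$$
Let $\lambda_q$ be $\lambda$ rounded toward zero to multiples of $1/g$. The rounding keeps bit lengths from growing from block to block. Since $\|\hat N\|/g\le2R/g\le\zeta/2$,
$$\langle\lambda_q,q\rangle\ge u_q-\frac{\|q\|}g,\qquad\Big\|\hat N^\top\lambda_q-\sum_{w,\lambda'}m(w,\lambda')X_w^\top\lambda'\Big\|_\infty\le\zeta.\tag{10}$$

These solutions define a strategy for each player.

- The policy $\pi_{\lambda_q}$ plays $\pi$ in the block. After the word $w$, it draws $\lambda'$ with probability $m(w,\lambda')/\pi(w)$ and continues with $\pi_{\lambda'}$.
- Let $\operatorname{next}(q,w)\in Q_w$ be the grid point that Lemma 1 assigns to $\hat y_q$. The assignment $y^q$ has root vector $\hat y_q$. Its continuation after $w$ is $\|\hat y_q\|\,y^{\operatorname{next}(q,w)}$.

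**Lemma 5.** *For every $j$:*

*(a) $F_j(x;y,\pi_\lambda)\ge\langle\lambda,x\rangle$ for all $\lambda\in\mathcal L_j$, all $x$ and all $y$.*

*(b) $F_j(q;y^q,\pi)\le4u_q$ for all $q\in Q_j$ and all $\pi$.*

*Proof.* We use backward induction on $j$. The base case is the same computation without the sums over $w$.

(a) The claim is trivial for $\lambda=0$. For $\lambda=\lambda_q$, the induction hypothesis gives
$$F_j(x;y,\pi_\lambda)\ge\langle\lambda,x-\hat Ny_\emptyset\rangle+\zeta\|y_\emptyset\|+\sum_{w,\lambda'}m(w,\lambda')\langle\lambda',X_wy_\emptyset\rangle.$$
By the second part of (10), the right side is at least $\langle\lambda,x\rangle$.

(b) Fix $w$ and put $q'=\operatorname{next}(q,w)$. By Lemma 1,
$$\big\|X_w\hat y_q-\|\hat y_q\|q'\big\|\le\rho_w\|\hat y_q\|.$$
By (9) and (10), $u_{q'}\le V_{j+1}(q')+\rho_w$. Using the Lipschitz bounds, homogeneity and the induction hypothesis, we get
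$$F_{j+1}\big(X_w\hat y_q;\|\hat y_q\|y^{q'},\pi|_w\big)\le\rho_w\|\hat y_q\|+4\|\hat y_q\|u_{q'}\le4V_{j+1}(X_w\hat y_q)+9\rho_w\|\hat y_q\| .$$
Now sum over $w$ and apply (9):
$$F_j(q;y^q,\pi)\le\|q-\hat N\hat y_q\|+2\zeta\|\hat y_q\|+4\sum\nolimits^\star_wV_{j+1}(X_w\hat y_q)\le4u_q.$$
This proves (b). ∎

**Step 5: Extracting the predictor.** Let $q_0=\hat N_1$. If $\langle\lambda_{q_0},q_0\rangle>\beta\zeta$, then $\pi_{\lambda_{q_0}}$ is a witness by Lemma 5(a). Otherwise (10) gives $u_{q_0}\le(\beta+1)\zeta$. By Lemma 5(b), the assignment $y=y^{q_0}$ then has loss at most $4(\beta+1)\zeta$ against every policy.

In this case the algorithm returns the following automaton. For $t_j\le h<t_{j+1}$, it stores a point $q\in Q_j$, initially $q_0$, and the word $w\in W_{t_j,h}$. It outputs $[\tilde Y_w\hat y_q]$. At the end of a block it replaces $q$ by $\operatorname{next}(q,w)$.

If the automaton holds $q$ after reading $\tau\in W_{1,t_j}$, then $y_\tau$ is a nonnegative multiple of $\hat y_q$. Apply Lemma 3 with $Z_w=\tilde Y_w$, which (8) permits, and then Lemma 2. The prediction error is at most
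$$2\cdot3\kappa\big(\zeta+4(\beta+1)\zeta\big)\le30\kappa\beta\zeta=\varepsilon .$$

**Step 6: Counting rounds, episodes and time.** While $|\Psi|\le R$, the $SH$ numbers $\psi_h(s)+\eta$ lie in $[\eta,R+1]$ and never decrease. By Lemma 4, every witness doubles one of them. By (6), the algorithm therefore returns a predictor within $R-1$ rounds, provided (7) always holds. We stop it after that many rounds in any case.

By Hoeffding's inequality and a union bound, (7) holds in all rounds with probability at least $1-\delta$ if we use
$$C(RO^2/\eta)^2\log(RHAO/\delta)$$
episodes for each round, step and pair of actions. Since $1/\eta\lesssim\kappa^5O^3S^2H^2R^2/\varepsilon$, the total is at most
$$C\,A^2S^4O^{10}H^5R^7\kappa^{10}\varepsilon^{-2}\log(RHAO/\delta).$$
Substituting the bound on $R$ gives the stated sample complexity.

We have $|Q_j|\le(AO)^L(2g+1)^\kappa\le(AO)^{CL}$. The same form of bound holds for the size of the predictor, the searches in Lemma 1, and the number and size of the linear programs. Each exploration policy is executed from stored tables, calling at most one earlier member of the list. The total time is therefore $(AO)^{CL}\log(1/\delta)$. This proves Theorem 4, and with it Theorem 5. ∎

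## 8 Concluding Remarks

In observable POSGs with bounded-delay sharing, the quasi-polynomial cost of learning is purely computational. Polynomially many episodes suffice, and the exponent of the running time is linear in $1/\gamma$, as the known lower bound requires.

Three limitations remain. The degree of the sample bound is large, and we have not optimized it. The bounds depend on the sizes of the joint action and observation spaces, which grow exponentially with the number of agents. Finally, training is centralized, and it is open whether agents that learn separately can achieve comparable guarantees.
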